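# Higher-Order Differential Stability of Convex Discrete Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many derivatives the optimal value function of a convex discrete optimal control problem has when the costs are smooth and no second-order condition is imposed. The stage costs are finite sums of convex functions of linear forms, and active inequality constraints, if any, are polyhedral and strictly complementary. The optimal value function then inherits the smoothness of the costs up to the class $C^{3,1}$. It can fail to be $C^4$, even for quartic costs and two periods. For real-analytic costs it is of class $C^{6,2/3}$ along every analytic curve of parameters. This extends Kiselman's theorem on the infimal convolution of two functions of one variable to arbitrary linear dynamics. Under affine constraints we find the exact guaranteed regularity for every system. In particular, a series-parallel condition decides whether all smooth costs give a $C^4$ optimal value function.

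## 1 Introduction

In a convex discrete optimal control problem, a linear system is steered through finitely many stages at the least convex cost. When the state equations contain a parameter, such as a sequence of demands, the gradient of the optimal value function $V$ gives the shadow prices. The higher derivatives describe how these prices react.

First-order differential stability of convex programs is well understood; see [2, 19]. An and Toan [1] applied this theory to discrete control problems in Banach spaces. For differentiable costs they described $\partial V$ exactly by an adjoint system (see [11] for related results). Their description needs no curvature assumption. The standard results on higher derivatives, in contrast, rest on a second-order sufficient condition [7], which already fails for the cost $s^4$ at the origin. We therefore ask: *how smooth is $V$ if the costs are smooth and convex, and nothing more is assumed about their curvature?*

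The closest earlier results come from convex geometry. Kiselman [15] and Boman [6] showed that projections and sums of smooth convex bodies need not have $C^2$ boundaries, so some structure is necessary. The infimal convolution of two convex functions of one variable behaves better. It is $C^{6,2/3}$ if the functions are analytic (Kiselman [16]), and it is $C^r$ if they are $C^r$ with $r\le4$ (Boman [5]). Both results are sharp; see also [3]. In control terms, they concern a scalar system with one period. Boman's theorem can be iterated over networks built in series and in parallel. Kiselman's cannot, since the infimal convolution is no longer analytic.

This paper treats arbitrary linear dynamics and horizons, with stage costs that are finite sums of convex functions of linear forms. The costs in both worked examples of [1] have this form. We prove that the Hölder classes from $C^2$ to $C^{3,1}$ pass from the costs to $V$, and that Kiselman's exponent holds along every analytic curve of parameters. Boman's fourth derivative does not survive in general, and we characterize the systems for which it does.

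The main borrowed tools are the uniform boundedness of weighted projections [17, 18], a Glaeser-type inequality [13], and the beta invariant of a matroid [8, 10, 20]. The link between series-parallel structure and fixed signs of flows goes back to Duffin [12]. A matroid version was recently used by Chen, Wang and Yu [9] to study the Braess paradox.

Section 2 states the problem and collects known facts. Section 3 proves the results for a separable mathematical program, and Section 4 transfers them to the control problem. Section 5 works them out for inventory control.

## 2 Problem Formulation and Auxiliary Results

We first describe the control problem and a finite-dimensional program attached to it. We then introduce two invariants of that program and recall three known results. Hölder conditions are always local, $C^{r,0}$ means $C^r$, and "analytic" means real-analytic.

### 2.1 Control problem

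The model is that of [1]. The spaces $X_k,U_k,W_k$ are Banach spaces, the operators $A_k,B_k,T_k$ are linear and continuous, and the sets $C\subset X_0$ and $\Omega_k\subset U_k$ are convex. For $w\in W=W_0\times\dots\times W_{N-1}$, let $V(w)$ be the infimum of
$$\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N)\tag{1}$$
subject to
$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\quad u_k\in\Omega_k\quad(0\le k<N),\qquad x_0\in C.\tag{2}$$

Our assumption on the costs is the following.

**(A1)** Each $h_k$ is a finite sum of terms $f_i(\langle a_i^*,\cdot\rangle)$, where $a_i^*$ is a continuous linear functional of the arguments of $h_k$, and $f_i:\mathbb R\to\mathbb R$ is convex and of class $C^2$.

We number the terms of all stages together by $i=1,\dots,m$ and call the $f_i$ the *profiles*.

### 2.2 Reduction to a parametric optimization problem

Put $y=(x_0,u_0,\dots,u_{N-1})$, $K=C\times\Omega_0\times\dots\times\Omega_{N-1}$ and $F(z)=\sum_{i=1}^mf_i(z_i)$. Once the state equations are solved, (1) takes the form
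$$J(y,w)=F(\Lambda y+\Gamma w),$$
where $\Lambda$ and $\Gamma$ are continuous linear operators into $\mathbb R^m$. Thus $V(w)=\inf_{y\in K}J(y,w)$. At a reference parameter $\bar w$ we assume:

**(A2)** There is a solution $\bar y$ near which $K$ coincides with
$$\bar y+\{\eta\in Y_1\mid\langle\varphi_j,\eta\rangle\le0,\ j=1,\dots,l\},$$
where $Y_1$ is a closed subspace and the $\varphi_j$ are continuous linear functionals. Moreover, $\nabla_yJ(\bar y,\bar w)+\sum_j\lambda_j\varphi_j$ vanishes on $Y_1$ for some $\lambda_1,\dots,\lambda_l>0$.

This is strict complementarity. It holds with $l=0$ if each of the sets $C,\Omega_k$ is a closed affine subspace or contains the corresponding component of $\bar y$ in its interior. Put
$$Y_0=Y_1\cap\ker\varphi_1\cap\dots\cap\ker\varphi_l,\qquad L=\Lambda Y_0,\qquad R=\Gamma W.$$

In Section 4 we show that $V$ is locally an affine reparametrization of the optimal value
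$$\mu(b)=\inf\{F(z)\mid z\in b+L\},\qquad b\in\mathbb R^m.\tag{$P_b$}$$
A point $z\in b+L$ solves $(P_b)$ if and only if $\nabla F(z)\in L^\perp$. We call convex $C^2$ profiles *admissible* if $(P_b)$ has a solution for some $b$. Until Section 4, $L$ and $R$ are arbitrary subspaces of $\mathbb R^m$.

### 2.3 Two invariants

Take the finest partition of $\{1,\dots,m\}$ into sets $I$ such that $L=\bigoplus_I(L\cap\mathbb R^I)$. Its members, the *blocks*, are the connected components of the matroid of the linear forms $z_i|_L$. A subscript $I$ denotes projection to $\mathbb R^I$. The problem $(P_b)$ splits along the blocks, so that $\mu(b)=\sum_I\mu_I(b_I)$.

The number of independent parameters acting on a block is
$$d(I)=\dim\big((R_I+L_I)/L_I\big).$$
Call $I$ *essential* if $|I|\ge2$ and $d(I)\ge1$. The *regions* of $b+L_I$ are the connected components of $\{z\in b+L_I\mid z_i\ne0\ \forall i\in I\}$. If $I$ is essential and $d(I)=1$, let $\beta(I)$ be the number of bounded regions for $b\in R_I\setminus L_I$. It does not depend on $b$, and it is positive by Proposition 2 below.

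Every pair $(L,R)$ therefore has exactly one of four types.

- **Type 0:** no block is essential.
- **Type I:** there are essential blocks, and all of them have $d=\beta=1$.
- **Type II:** all essential blocks have $d=1$, and at least one has $\beta\ge2$.
- **Type III:** some essential block has $d\ge2$.

### 2.4 Some facts from convexity, combinatorics and analytic geometry

Write $(f\square g)(t)=\inf_s\{f(s)+g(t-s)\}$.

**Proposition 1** (See [5] and [3, Section 1]). *Consider convex functions $f,g:\mathbb R\to\mathbb R$ for which this infimum is always attained.*

(i) *If $f,g\in C^4$, then $f\square g\in C^4$.*

(ii) *For each $\alpha\in(0,1)$ there are such $f,g\in C^\infty$ with $f\square g\notin C^{4,\alpha}$.*

These facts are usually stated for sums of plane convex bodies. The two forms are equivalent, because a convex body is locally an epigraph and the minimizer $s$ can be chosen continuously in $t$ (Lemma 2 below).

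A *series-parallel network* is a graph obtained from a cycle of length two by repeatedly doubling and subdividing edges. For $b\notin L$, let $\mathcal M_b$ be the matroid of the forms $z_1,\dots,z_m,\tau$ on $\mathbb Rb+L$, where $\tau(tb+\ell)=t$ for $\ell\in L$.

Suppose that $m\ge2$ and that there is only one block. Then $\mathcal M_b$ is connected, since $\mathcal M_b/\tau$ is connected and $\tau$ is neither a loop nor a coloop. By Zaslavsky's theorem [20], the number of bounded regions of $b+L$ is the beta invariant of $\mathcal M_b$. The results of Crapo, Brylawski and Duffin then read as follows.

**Proposition 2** (See [10, 8, 12]). *Let $m\ge2$, let there be one block, and let $b\notin L$.*

(i) *The space $b+L$ has a bounded region.*

(ii) *It has exactly one if and only if $\mathcal M_b$ is the cycle matroid of a series-parallel network.*

(iii) *Let $\tau$ be an edge of a series-parallel network with at least three edges. Then two edges other than $\tau$ are parallel or in series. Deleting one of them in the first case, or contracting it in the second, leaves a series-parallel network.*

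Finally, a continuous subanalytic function of one variable has one-sided Puiseux expansions. We need the following case.

**Proposition 3** (See [4]). *Let $g$ be analytic on $(-\delta,\delta)\times\mathbb R^n$ and let $v(t)=\min_{\|\eta\|\le1}g(t,\eta)$. Then, for some integer $q\ge1$, the function $v$ is given near $0$, on each side of $0$, by a convergent power series in $|t|^{1/q}$.*

## 3 Higher-Order Stability of the Parametric Mathematical Programming Problem

This section contains the three theorems on $\mu$ from which the results on the control problem follow. We begin with quadratic profiles.

Let $\mathcal D$ be the set of diagonal matrices with positive diagonal entries $D_i$. For $D\in\mathcal D$, let $P_Db$ be the minimizer of $\langle Dz,z\rangle$ on $b+L$. It is the only $z\in b+L$ with $Dz\in L^\perp$. Put $G_D=(\mathrm{Id}-P_D)D^{-1}$. Part (i) of the next lemma is due to Dikin, Stewart [17] and Todd [18].

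**Lemma 1.**

(i) *The number $\kappa:=1+\sup_{D\in\mathcal D}\|P_D\|$ is finite.*

(ii) *The matrix $G_D$ is symmetric, its range is $L$, and $|(G_D)_{ij}|\le\kappa/\max\{D_i,D_j\}$.*

(iii) *For $D,D'\in\mathcal D$, one has $P_{D'}-P_D=G_D(D-D')P_{D'}$.*

(iv) *Every bounded region of $b+L$ contains a point of the form $P_Db$.*

*Proof.* (i) For each sign vector $\sigma$ that occurs in $L^\perp$, fix $p^\sigma\in L^\perp$ with these signs and with all nonzero entries of modulus at least $1$. The vector $z=P_Db$ has the same sign vector $\sigma$ as $Dz\in L^\perp$. Hence
$$\|z\|\le\langle p^\sigma,z\rangle=\langle p^\sigma,b\rangle\le\|p^\sigma\|\,\|b\|,$$
and there are only finitely many $\sigma$.

(ii) If the columns of $Q$ form a basis of $L$, then $G_D=Q(Q^TDQ)^{-1}Q^T$. This gives the symmetry and the range. The bound follows from symmetry and $|(G_D)_{ij}|D_j=|(\mathrm{Id}-P_D)_{ij}|\le\kappa$.

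(iii) The operator $G_DD$ is the identity on $L$, and $G_D$ vanishes on $L^\perp$. Therefore
$$P_{D'}b-P_Db=G_DD(P_{D'}b-P_Db)=G_DDP_{D'}b=G_D(D-D')P_{D'}b.$$

(iv) The function $\sum_i\log|z_i|$ attains its maximum on the region at some $z$. There $(1/z_i)_i\in L^\perp$, so $z=P_Db$ with $D_i=z_i^{-2}$. $\square$

The next lemma is a sensitivity bound of a kind familiar for network flows [14].

**Lemma 2.** *Let $\bar z$ solve $(P_{\bar b})$. Then there is a $\kappa$-Lipschitz map $z(\cdot)$ with $z(\bar b)=\bar z$ such that $z(b)$ solves $(P_b)$ for every $b\in\mathbb R^m$. Moreover, $\mu\in C^1$, and $\nabla\mu(b)=\nabla F(z)$ for every solution $z$ of $(P_b)$.*

*Proof.* For $\varepsilon\in(0,1]$, replace $F$ by $F_\varepsilon=F+\frac\varepsilon2\|\cdot-\bar z\|^2$. Let $\mu_\varepsilon(b)$ be the new optimal value and $z^\varepsilon(b)$ the unique solution. Then $z^\varepsilon(\bar b)=\bar z$. By the implicit function theorem, $z^\varepsilon$ is $C^1$ with derivative $P_D$, where
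$$D_i=f_i''(z_i^\varepsilon(b))+\varepsilon.\tag{3}$$
So $z^\varepsilon$ is $\kappa$-Lipschitz. Since $P_De-e\in L$ for all $e$, the chain rule gives
$$\nabla\mu_\varepsilon(b)=\nabla F_\varepsilon(z^\varepsilon(b)).\tag{4}$$

Along some sequence $\varepsilon\to0$, the maps $z^\varepsilon$ converge locally uniformly to a $\kappa$-Lipschitz map $z(\cdot)$. It satisfies $z(b)\in b+L$ and $\nabla F(z(b))\in L^\perp$, so $z(b)$ solves $(P_b)$. Along this sequence, $\mu_\varepsilon\to\mu$ and $\nabla\mu_\varepsilon\to\nabla F(z(\cdot))$ locally uniformly. Thus $\mu\in C^1$ and $\nabla\mu(\bar b)=\nabla F(\bar z)$. The same argument applies with any other solution as base point. $\square$

The matrices (3) may degenerate as $\varepsilon\to0$, and $P_D$ may then oscillate rapidly. The next proof shows that convexity makes $f_i'''$ small precisely where this happens.

**Theorem 1.** *Let $r\in\{2,3\}$ and $\alpha\in[0,1]$. If the profiles are admissible and of class $C^{r,\alpha}$, then $\mu\in C^{r,\alpha}$.*

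*Proof.* Keep the notation of the preceding proof, and fix a closed ball $B\subset\mathbb R^m$. Some compact interval $\Delta$ contains all the points $z_i^\varepsilon(b)\pm1$ with $b\in B$. Choose a continuous, increasing, concave function $\omega$ with $\omega(0)=0$ that is a modulus of continuity of every $f_i^{(r)}$ on $\Delta$ and satisfies $\omega(1)\ge1+\max_i\max_\Delta f_i''$. If $\alpha>0$, take $\omega(\rho)$ to be a multiple of $\rho^\alpha$.

Differentiating (4), we get
$$\mu_\varepsilon''(b)[e,e]=\langle DP_De,e\rangle=\min_{\zeta\in e+L}\langle D\zeta,\zeta\rangle.$$
The partial derivative of this minimum with respect to $D_i$ is $(P_De)_i^2$. Hence, for $r=3$,
$$\mu_\varepsilon'''(b)[e,e,e]=\sum_if_i'''(z_i^\varepsilon(b))\,(P_De)_i^3.\tag{5}$$

The derivatives of $\mu_\varepsilon$ up to order $r$ are therefore bounded on $B$, uniformly in $\varepsilon$. By polarization and the Arzelà–Ascoli theorem, it suffices to prove
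$$\big|\big(\mu_\varepsilon^{(r)}(b')-\mu_\varepsilon^{(r)}(b)\big)[e,\dots,e]\big|\le C_1\omega(\delta)\tag{6}$$
with $C_1$ independent of $\varepsilon$, whenever $\|e\|\le1$, $b,b'\in B$ and $\delta:=\kappa\|b'-b\|\in(0,1]$.

Let $z,z'$ be the regularized solutions at $b,b'$, and let $D,D'$ be the corresponding matrices (3). Then $\|z'-z\|\le\delta$. For $r=2$, the left side of (6) is at most $\kappa^2\max_i|D_i'-D_i|\le\kappa^2\omega(\delta)$.

Let $r=3$. Put $\theta_i=f_i'''(z_i)$, $\zeta=P_De$ and $\zeta'=P_{D'}e$. Define $\rho_i\in(0,1]$ by $\rho_i\omega(\rho_i)=D_i$. Convexity gives
$$0\le f_i''(z_i\pm\rho_i)\le D_i\pm\theta_i\rho_i+\rho_i\omega(\rho_i).$$
From this and the mean value theorem,
$$|\theta_i|\le2\omega(\rho_i),\qquad|D_i'-D_i|\le\delta\big(2\omega(\rho_i)+\omega(\delta)\big).\tag{7}$$

We claim that
$$|\theta_i|\,|\zeta_i'-\zeta_i|\le6m\kappa^2\omega(\delta).\tag{8}$$
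If $\rho_i\le\delta$, this follows from (7) and $|\zeta_i'-\zeta_i|\le2\kappa$. Suppose that $\rho_i>\delta$. Fix $j$ and put $\rho=\max\{\rho_i,\rho_j\}$, so that $\max\{D_i,D_j\}=\rho\omega(\rho)$. By Lemma 1(ii), (7) and the concavity of $\omega$,
$$|\theta_i|\,|(G_D)_{ij}|\,|D_j'-D_j|\le2\omega(\rho)\cdot\frac{\kappa}{\rho\omega(\rho)}\cdot3\delta\omega(\rho)=6\kappa\delta\,\frac{\omega(\rho)}{\rho}\le6\kappa\omega(\delta).$$
Summing over $j$ and using Lemma 1(iii), we obtain (8).

By (5), the left side of (6) is at most $m\kappa^3\omega(\delta)+3\kappa^2\sum_i|\theta_i||\zeta_i'-\zeta_i|$. Together with (8), this proves (6). $\square$

**Theorem 2.** *If the profiles are admissible and analytic, and $b(\cdot)$ is an analytic curve in $\mathbb R^m$, then $v(t)=\mu(b(t))$ is of class $C^{6,2/3}$.*

*Proof.* It suffices to work near $t=0$. We construct an analytic feasible curve whose cost is within $O(|t|^{20/3})$ of the optimum.

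*Step 1: rescaling.* Let $\bar z$ solve $(P_{b(0)})$. Replace $f_i(s)$ by $f_i(\bar z_i+s)-f_i(\bar z_i)-f_i'(\bar z_i)s$, and $b(t)$ by $b(t)-b(0)$. Since $\nabla F(\bar z)\in L^\perp$, this changes $v$ by an analytic function. Now $b(t)=t\,a(t)$ with $a$ analytic. Each $f_i$ is nonnegative, and it either vanishes identically or has a zero of even order at $0$.

Let $I_2$ and $I_4$ be the sets of indices with order $2$ and $4$, and let $I_6$ contain all other indices. For $k=2,4,6$, the function
$$\Phi_k(t,\zeta)=t^{-k}\sum_{i\in I_k}f_i(t\zeta_i)$$
extends analytically to $t=0$, with $\Phi_k(0,\zeta)=\sum_{i\in I_k}c_i\zeta_i^k$. Here $c_i>0$ on $I_2\cup I_4$ and $c_i\ge0$ on $I_6$. Put $\Psi=\Phi_2+t^2\Phi_4+t^4\Phi_6$. For $t\ne0$,
$$v(t)=t^2\min_{\zeta\in a(t)+L}\Psi(t,\zeta).\tag{9}$$
By Lemma 2, minimizers in (9) can be chosen bounded as $t\to0$.

*Step 2: an approximate minimizer.* The minimizers of $\Phi_2(0,\cdot)$ on $a(0)+L$ form a coset of $L_1=\{\eta\in L\mid\eta_{I_2}=0\}$. On that coset, the minimizers of $\Phi_4(0,\cdot)$ form a coset of $L_3=\{\eta\in L_1\mid\eta_{I_4}=0\}$. On the latter, choose a minimizer $\bar\zeta$ of $\Phi_6(0,\cdot)$. These minima exist because each function is coercive in the coordinates on which it depends. Put
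$$L_2=\{\eta\in L_1\mid\eta_i=0\text{ for all }i\in I_4\text{ with }\bar\zeta_i\ne0\},$$
and choose complements
$$L=E_1\oplus L_1,\qquad L_1=E_2\oplus L_2,\qquad L_2=E_3\oplus L_3.$$

Gradients will be taken in $\zeta$. We look for $\zeta(t)=\bar\zeta+a(t)-a(0)+\xi_1+\xi_2$, with $\xi_j\in E_j$, such that
$$\nabla\Psi(t,\zeta(t))|_{E_1}=0,\qquad(\nabla\Phi_4+t^2\nabla\Phi_6)(t,\zeta(t))|_{E_2}=0.\tag{10}$$
At $t=0$, this system is solved by $\xi_1=\xi_2=0$, and its first equation does not involve $\xi_2$. The Jacobian is thus block triangular. Its diagonal blocks are the forms $2\sum_{I_2}c_i\eta_i^2$ on $E_1$ and $12\sum_{I_4}c_i\bar\zeta_i^2\eta_i^2$ on $E_2$, both positive definite. So (10) has an analytic solution with $\zeta(0)=\bar\zeta$.

*Step 3: the error.* Put $p(t)=\nabla\Psi(t,\zeta(t))$. Since $\nabla\Phi_2$ vanishes on $L_1$, we have the following.

- On $E_1\oplus E_2$, $p(t)=0$ by (10).
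- On $E_3$, the gradient $\nabla\Phi_4$ involves only coordinates with $\zeta_i(t)=O(t)$, so it is $O(t^3)$. Hence $p(t)=O(t^4)$ there.
- On $L_3$, $p(t)=t^4\nabla\Phi_6(t,\zeta(t))=O(t^5)$, by the choice of $\bar\zeta$.

Let $\zeta(t)+\eta$, with $\eta\in L$ bounded, be a minimizer in (9). Put $\sigma=\max_{i\in I_2\cup I_4}|\eta_i|$, or $\sigma=0$ if this index set is empty. As a function of $\eta\in L$, this is a seminorm with kernel $L_3$, so it controls the $E_3$-component of $\eta$. Therefore
$$|\langle p(t),\eta\rangle|\le C_2(t^4\sigma+|t|^5).$$

There is $c>0$ such that $f_i''(s)\ge cs^2$ near $0$ for all $i\in I_2\cup I_4$. For such $i$ and small $t$,
$$\int_0^1(1-\lambda)f_i''\big(t(\zeta_i+\lambda\eta_i)\big)\eta_i^2\,d\lambda\ge ct^2\eta_i^2\int_0^1(1-\lambda)(\zeta_i+\lambda\eta_i)^2d\lambda\ge\frac c{36}t^2\eta_i^4.$$
For $i\in I_6$ the left side is nonnegative. Taylor's formula now gives
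$$0\ge\Psi(t,\zeta(t)+\eta)-\Psi(t,\zeta(t))\ge\frac c{36}t^2\sigma^4-C_2t^4\sigma-C_2|t|^5\ge-C_3|t|^{14/3},$$
where the last inequality comes from minimizing over $\sigma\ge0$. By (9),
$$g(t):=v(t)-F(t\zeta(t))=O(|t|^{20/3}).$$

*Step 4: differentiation.* By Lemma 2, $v(t)=\min\{F(b(t)+\eta)\mid\eta\in L,\ \|\eta\|\le1\}$ for small $t$. By Proposition 3, $g$ has a convergent Puiseux expansion on each side of $0$. By Step 3, all its exponents are at least $20/3$. Thus $g^{(k)}(t)=O(|t|^{20/3-k})$ for $t\ne0$ and $k\le7$. It follows that $g\in C^6$. Integrating $g^{(7)}=O(|t|^{-1/3})$ gives $g\in C^{6,2/3}$. Since $F(t\zeta(t))$ is analytic, the theorem follows. $\square$

The next three lemmas decide when the fourth derivative is continuous.

**Lemma 3.** *Let $b\notin L$, and let $\mathcal M_b$ be the cycle matroid of a series-parallel network. If the profiles are admissible and of class $C^4$, then $v(t)=\mu(tb)$ is of class $C^4$.*

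*Proof.* With $E=\mathbb Rb+L$, we have $v(t)=\min\{F(z)\mid z\in E,\ \tau(z)=t\}$. We use induction on $m$. If $m=1$, then $v(t)=f_1(tb_1)$. Otherwise take the two edges $i,j\neq\tau$ given by Proposition 2(iii).

If they are parallel, then $z_j=\lambda z_i$ on $E$. Replace $f_i$ by $f_i+f_j(\lambda\,\cdot)$ and delete $j$.

If they are in series, some $\ell\in L$ has support exactly $\{i,j\}$. Each point of $E$ is uniquely of the form $z+s\ell$ with $z\in E$ and $z_j=0$. Minimizing first over $s$ replaces $E$ by $E\cap\{z_j=0\}$, which contracts $j$. It also replaces $f_i$ and $f_j$ by the single profile
$$\tilde f_i(x)=\inf_s\{f_i(x+s\ell_i)+f_j(s\ell_j)\}.$$
This infimum is attained for one $x$ by admissibility, and hence for all $x$ by Lemma 2. By Proposition 1(i), $\tilde f_i\in C^4$.

In both cases $v$ is unchanged, and the induction hypothesis applies. $\square$

**Lemma 4.** *Suppose that the sign vector of $P_Db$ depends on $D\in\mathcal D$. Then there are admissible $C^\infty$ profiles for which $v(t)=\mu(tb)$ is not $C^4$ near $0$.*

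*Proof.* Since $\mathcal D$ is connected, there are $D,H\in\mathcal D$ and an index $i$ with $(P_Db)_i=0\ne(P_Hb)_i$. Put $\zeta=P_Db$ and $Z=\{j\mid\zeta_j=0\}$. For $j\in Z$, take $f_j(s)=s^4$.

For $j\notin Z$ we build profiles that are flat at $0$ and have, at a sequence of points, slopes governed by $D$ and curvatures governed by $H$. Put
$$t_n=2^{-n},\qquad\varepsilon_n=2^{-n^2},\qquad\lambda_n(t)=\varepsilon_n\big(D_j+H_j(t-t_n)\big).$$
For some $n_0$ and all $n\ge n_0$, we have $\lambda_n\ge\lambda_{n+1}$ on $[t_{n+1},t_n]$. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Define
$$\psi_j(t)=\lambda_{n+1}(t)+\chi(2^{n+1}t-1)\big(\lambda_n(t)-\lambda_{n+1}(t)\big)\quad\text{on }[t_{n+1},t_n],\ n\ge n_0.$$
Let $\psi_j=0$ on $(-\infty,0]$ and $\psi_j=\lambda_{n_0}$ on $[t_{n_0},\infty)$. Then $\psi_j$ is nondecreasing and equals $\lambda_n$ near $t_n$. Its $k$th derivative is $O(2^{nk}\varepsilon_n)$ on $[t_{n+1},t_n]$, so $\psi_j$ is $C^\infty$ and flat at $0$. Take
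$$f_j(s)=\zeta_j^2\int_0^{s/\zeta_j}\psi_j(t)\,dt.$$

All the profiles are convex and nonnegative and vanish at $0$, so they are admissible. Suppose that $v$ is $C^4$ near $0$. Since $0\le v(t)\le F(t\zeta)=O(|t|^5)$, we have $v^{(4)}(0)=0$.

We now compute $v^{(4)}(t_n)$. Put
$$q(\eta)=\frac12\sum_{j\notin Z}H_j\eta_j^2,\qquad Q(\eta)=\sum_{j\in Z}\eta_j^4.$$
Let $q_0$ be the minimum of $q$ on $b+L$, and let $\gamma$ be the minimum of $Q$ on the affine subspace of $b+L$ where $q=q_0$. Then $\gamma>0$. Otherwise some minimizer of $q$ would vanish on $Z$. It would then minimize $\langle H\eta,\eta\rangle$ and so equal $P_Hb$, although $i\in Z$ and $(P_Hb)_i\ne0$.

Fix a large $n$. For small $\eta$,
$$F(t_n\zeta+\eta)=F(t_n\zeta)+\varepsilon_n\langle D\zeta,\eta\rangle+\varepsilon_nq(\eta)+Q(\eta).$$
As $D\zeta\in L^\perp$, the point $t_n\zeta$ solves $(P_{t_nb})$. By Lemma 2, $(P_{(t_n+s)b})$ has a solution $t_n\zeta+s\eta_s$ with $\eta_s\in b+L$ bounded. For small $s\ne0$ we get
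$$v(t_n+s)=v(t_n)+\varepsilon_n\langle D\zeta,b\rangle s+\varepsilon_nq_0s^2+\gamma_ss^4,\qquad\gamma_s=\varepsilon_n\frac{q(\eta_s)-q_0}{s^2}+Q(\eta_s).$$

Comparison with a point at which $\gamma$ is attained gives $\gamma_s\le\gamma$. Hence $q=q_0$ at every cluster point of $\eta_s$ as $s\to0$, and so $\gamma_s\to\gamma$. Thus $v^{(4)}(t_n)=24\gamma$ for all large $n$, which contradicts $v^{(4)}(0)=0$. $\square$

**Lemma 5.** *Suppose that there is one block, that $\dim R=2$, and that $R\cap L=\{0\}$. Then, for some $c\in(0,\infty)^m$, the optimal value $\mu_c$ for the profiles $c_is^4$ is not $C^4$ on $R$.*

*Proof.* Assume the contrary. Each $\mu_c|_R$ is homogeneous of degree $4$, and is therefore a quartic form. The unique solution $z(b,c)$ is continuous in $(b,c)$. It is Lipschitz in $b$ by Lemma 2, and $z(\lambda b,c)=\lambda z(b,c)$ for all real $\lambda$.

We first show that $z(\cdot,c)$ is linear on $R$. By the envelope theorem, $z_i(b,c)^4=\partial\mu_c(b)/\partial c_i$. This is a pointwise limit of quartic forms on $R$, hence a quartic form. The odd, continuous, homogeneous function $z_i(\cdot,c)$ vanishes on some line $\ker\ell$ of the plane $R$. By the Lipschitz property, $|z_i|$ is bounded by a multiple of $|\ell|$. So $z_i^4$ is a multiple of $\ell^4$. By continuity and oddness, $z_i$ is a multiple of $\ell$.

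Fix $b^0\in R\setminus\{0\}$. By Proposition 2(i) and Lemma 1(iv), some $\zeta=P_Db^0$ has no zero entry. For $c_i=D_i/\zeta_i^2$ we have $z(b^0,c)=\zeta$, so the linear forms $\ell_i=z_i(\cdot,c)$ are all nonzero at $b^0$. For $b\in R$ near $b^0$, implicit differentiation of $(4c_iz_i^3)_i\in L^\perp$ gives
$$\frac{\partial z_i}{\partial c_j}(b,c)=-4\,(G_{H(b)})_{ij}\,\ell_j(b)^3,\qquad H(b)=\operatorname{diag}\big(12c_i\ell_i(b)^2\big).$$

The left side is a limit of linear forms in $b$, hence a linear form $\nu_{ij}$. The symmetry of $G_{H(b)}$ yields the polynomial identity $\nu_{ij}\ell_i^3=\nu_{ji}\ell_j^3$. If $\ell_i$ and $\ell_j$ are not proportional, this forces $\nu_{ij}=0$, and so $(G_{H(b^0)})_{ij}=0$.

Thus the range $L$ of $G_{H(b^0)}$ splits along the proportionality classes of the $\ell_i$. As there is only one block, all the $\ell_i$ are proportional. Then $z(b,c)=0$ for some nonzero $b\in R$. This means $b\in L$, a contradiction. $\square$

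**Theorem 3.** *For all admissible profiles, $\mu|_R$ has the following regularity.*

| Type of $(L,R)$ | $C^\infty$ profiles | Analytic profiles |
|---|---|---|
| 0 | $C^\infty$ | analytic |
| I | $C^4$ | $C^{6,2/3}$ |
| II | $C^{3,1}$ | $C^{6,2/3}$ |
| III | $C^{3,1}$ | $C^{3,1}$ |

*Each entry is sharp for every pair of that type. That is, $C^{3,1}$ cannot be replaced by $C^4$, nor $C^4$ by $C^{4,\alpha}$ with $\alpha>0$, nor $C^{6,2/3}$ by $C^{6,\alpha}$ with $\alpha>2/3$. In the last column, sharpness holds already for polynomial profiles.*

*The type is 0 or I if and only if, for every $b\in R$, the sign vector of $P_Db$ is independent of $D\in\mathcal D$.*

*Proof.* A block that is not essential contributes to $\mu|_R$ either a constant or a single term $f_i(b_i)$. An essential block with $d(I)=1$ contributes $t\mapsto\mu_I(tb)$, for a fixed $b\in R_I\setminus L_I$, composed with a linear form on $R$. So the table follows from Theorems 1 and 2, Proposition 2(ii) and Lemma 3.

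For sharpness, we set the profiles outside one essential block equal to zero, and so may assume that it is the only block. In Type III, apply Lemma 5 to a plane in $R$ that meets $L$ only at $0$. In Type II, two bounded regions have different sign vectors, so Lemma 1(iv) and Lemma 4 give $C^\infty$ profiles with $\mu|_R\notin C^4$.

It remains to treat the entries $C^4$ and $C^{6,2/3}$. The space $L^\perp$ is spanned by its nonzero vectors of minimal support, so one of them, $p$, does not vanish on $R$. Its support $S$ has $n+1\ge2$ elements, since otherwise a single coordinate would split off as a block. By minimality, the projection of $L$ to $\mathbb R^S$ is the hyperplane $p^\perp$.

Given $f,g$ as in Proposition 1, take $f_i(s)=f(p_is)$ for one $i\in S$, $f_i(s)=n^{-1}g(np_is)$ for the other $i\in S$, and $f_i=0$ outside $S$. By Jensen's inequality,
$$\mu(b)=(f\square g)(\langle p,b\rangle).$$
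Now use Proposition 1(ii), and Kiselman's example [16] $f(s)=s^4$, $g(s)=s^6$. In the latter, the minimizer satisfies $4s^3=6(t-s)^5$, which gives
$$(f\square g)(t)=t^6-3(3/2)^{4/3}|t|^{20/3}+o(|t|^{20/3}).$$

Finally we prove the sign criterion, noting that $P_D$ acts block by block. In Types 0 and I the signs are constant, by the table and Lemma 4. In Type II they vary, as shown above. In Type III, fix $i$ in a block with $d(I)\ge2$. There is $b\in R$ with $b_I\notin L_I$ and $(P_{\mathrm{Id}}b)_i=0$. By Proposition 2(i) and Lemma 1(iv), $(P_Db)_i\ne0$ for some $D$. $\square$

## 4 Higher-Order Stability of the Control Problem

We return to (1)–(2), with the notation of Subsection 2.2. Along an optimal process, the adjoint system of [1, Section 4] is
$$\begin{cases}
\tilde x_N^*=\nabla h_N,\\
\tilde x_k^*=\nabla_{x_k}h_k+A_k^*\tilde x_{k+1}^*,&1\le k<N,\\
x_0^*=-\nabla_{x_0}h_0-A_0^*\tilde x_1^*,\\
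u_k^*=-\nabla_{u_k}h_k-B_k^*\tilde x_{k+1}^*,&0\le k<N,\\
\tilde w_k^*=\nabla_{w_k}h_k+T_k^*\tilde x_{k+1}^*,&0\le k<N.
\end{cases}\tag{11}$$

**Theorem 4.** *Assume (A1) and (A2), with profiles of class $C^{r,\alpha}$, where $r\in\{2,3\}$ and $\alpha\in[0,1]$. Then the following hold in a neighborhood of $\bar w$.*

(i) *An optimal process exists and can be chosen as a Lipschitz function of $w$.*

(ii) *The function $V$ is of class $C^{r,\alpha}$.*

(iii) *The solution of (11) does not depend on the choice of the optimal process. It is a $C^{r-1,\alpha}$ function of $w$, and $\nabla V(w)=\tilde w^*$.*

*Proof.* Put $b(w)=\Lambda\bar y+\Gamma w$ and $\bar z=b(\bar w)$. By (A2), $\nabla F(\bar z)\in L^\perp$, so $\bar z$ solves $(P_{\bar z})$. Let $z(\cdot)$ be given by Lemma 2, and let $\Lambda^\dagger:L\to Y_0$ be a linear right inverse of $\Lambda$. Define
$$y(w)=\bar y+\Lambda^\dagger\big(z(b(w))-b(w)\big).$$
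This map is Lipschitz, and $\Lambda y(w)+\Gamma w=z(b(w))$. Also $y(\bar w)=\bar y$, so $y(w)\in K$ for $w$ near $\bar w$.

The functional $\nabla_yJ(y(w),w)=\Lambda^*\nabla F(z(b(w)))$ vanishes on $Y_0$ and depends continuously on $w$. On $Y_1$ it therefore equals $-\sum_j\lambda_j(w)\varphi_j$, with coefficients that can be chosen to tend to $\lambda_j$ as $w\to\bar w$. In particular, $\lambda_j(w)>0$ near $\bar w$.

By convexity, all of $K$ lies in the translated cone of (A2). Hence, for $y\in K$,
$$J(y,w)-J(y(w),w)\ge-\sum_j\lambda_j(w)\langle\varphi_j,y-\bar y\rangle\ge0.$$
So $y(w)$ is optimal, every optimal $y$ lies in $\bar y+Y_0$, and
$$V(w)=\mu(b(w)).\tag{12}$$
This proves (i), and (ii) follows from Theorem 1.

For any optimal $y$, the point $z=\Lambda y+\Gamma w$ solves $(P_{b(w)})$, so $\nabla F(z)=\nabla\mu(b(w))$. Each $\nabla h_k$ is a sum of terms $f_i'(z_i)a_i^*$. The solution of (11) is thus a fixed linear image of $\nabla\mu(b(w))$. By the chain rule, its last component is $\nabla_wJ(y,w)=\Gamma^*\nabla\mu(b(w))=\nabla V(w)$. This proves (iii). $\square$

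**Theorem 5.** *Assume (A1) and (A2), with analytic profiles. Then $t\mapsto V(w(t))$ is of class $C^{6,2/3}$ for every analytic curve $w(\cdot)$ in a neighborhood of $\bar w$.*

*Proof.* Use (12), and apply Theorem 2 to the curve $b(w(t))$. $\square$

**Theorem 6.** *Assume (A1), and let $C$ and all the $\Omega_k$ be closed affine subspaces. Fix the dynamics and the functionals $a_i^*$, and let the profiles range over those for which (1)–(2) has a solution at some parameter. Then the table of Theorem 3 gives the sharp regularity of $V$ on $W$. In particular, the following are equivalent:*

(a) *$V\in C^4$ for all $C^\infty$ profiles;*

(b) *$(L,R)$ is of Type 0 or I;*

(c) *for the quadratic profiles $D_is^2$, the sign of the change of each optimal $z_i$ under any given change of $w$ is independent of the weights $D_i>0$.*

*Proof.* Here $Y_0$ is the subspace parallel to $K$, so $L$ and $R$ do not depend on the profiles. For any fixed $y^0\in K$, we have $V(w)=\mu(\Lambda y^0+\Gamma w)$ on all of $W$. Translating the profiles removes $\Lambda y^0$. Since $\Gamma:W\to R$ has a continuous linear right inverse, $V$ and $\mu|_R$ then have the same regularity.

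For the profiles $D_is^2$, a change $w$ of the parameter changes the optimal $z$ by $P_D\Gamma w$. All assertions now follow from Theorem 3. $\square$

**Remark 1.** Without strict complementarity or without (A1), even the class $C^2$ can be lost.

For the first claim, minimize $x_1^2$ subject to $x_1=u_0-w_0$ and $u_0\ge0$. Then $V(w_0)=\min\{w_0,0\}^2$.

For the second, we give an example in the spirit of [6]. Take $N=1$, $h_1=0$, a free control $u\in\mathbb R$, a parameter $w_0=(a,s)\in\mathbb R^2$, and
$$h_0=a^2+s^2+uas+(u^2+a^2+s^2)^2.$$
At $v=(u,a,s)$ and in a direction $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^2$, the second derivative of $h_0$ is at least
$$2\|\xi'\|^2-2\|v\|\|\xi\|\|\xi'\|+4\|v\|^2\|\xi\|^2\ge0,$$
so $h_0$ is convex. For $a\ne0$ and $s=0$, the minimizer $u=0$ is nondegenerate, and implicit differentiation gives $V_{ss}(a,0)=\frac74+4a^2$. But $V(0,s)=s^2+s^4$, so $V_{ss}(0,0)=2$.

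## 5 Applications

We apply the results to inventory control, starting with a finite test for the sign condition. Call $z\in b+L$ a *vertex* if no other point of $b+L$ vanishes at all the zero coordinates of $z$. The following observation is related to [9, Lemma 4.1].

**Proposition 4.** *If some coordinate is positive at one vertex of $b+L$ and negative at another, then the sign vector of $P_Db$ depends on $D$.*

*Proof.* It suffices to show that each vertex $z$ is a limit of points $P_Db$. Take $D_i=1$ where $z_i=0$ and $D_i=\varepsilon$ elsewhere. The points $P_Db$ are bounded, and $\langle DP_Db,P_Db\rangle\le\varepsilon\|z\|^2$. So every cluster point as $\varepsilon\to0$ vanishes wherever $z$ does, and hence equals $z$. $\square$

In both examples below, the stocks $x_k$, orders $u_k$ and demands $w_k$ are unrestricted real numbers. The problem is to minimize
$$\sum_{k=0}^{N-1}\big(g_k(u_k)+r_{k+1}(x_{k+1})\big)\quad\text{subject to}\quad x_0=0,\quad x_{k+1}=x_k+u_k-w_k.$$

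**Example 1.** Here $z=(u_0,\dots,u_{N-1},x_1,\dots,x_N)$. The space $L$ is defined by the relations $x_1=u_0$ and $x_{k+1}=x_k+u_k$ for $1\le k<N$. They form a chain of overlapping circuits that covers all coordinates, so there is one block. Also $L+R=\mathbb R^{2N}$ and $\dim L=N$, so $d=N$. Thus the problem is of Type I for $N=1$ and of Type III for $N\ge2$. For analytic costs, the guaranteed regularity falls from $C^{6,2/3}$ to $C^{3,1}$ at the second period and never falls further.

For an explicit case, take $N=2$, $g_0(s)=r_1(s)=s^4$ and $g_1(s)=r_2(s)=8s^4$. Then
$$V(w)=Q(0,w_0,w_0+w_1),\qquad Q(a)=\min_u\sum_{i=1}^3(u-a_i)^4.$$
If $V$ were $C^4$, then $Q$ would be a symmetric, translation-invariant quartic form. It would then be a multiple of $\big(\sum_i(a_i-\bar a)^2\big)^2$, where $\bar a$ is the mean of the $a_i$. Since $Q(0,1,2)=2$, we would get $Q(0,0,3)=18$. But $2u^4+(u-3)^4$ equals $18$ at $u=1$, which is not a critical point. So $V\notin C^4$.

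**Example 2.** Fix a demand pattern $a\in\mathbb R^N\setminus\{0\}$, and let $e_0,\dots,e_{N-1}$ be the unit vectors. We show that *$t\mapsto V(ta)$ is $C^4$ for all admissible $C^\infty$ costs if and only if $a$ is a multiple of some $e_k$ or of some $e_k-e_{k+1}$.* In other words, the perturbation must change a single demand or move demand between two consecutive periods.

Put $s_k=\sum_{j<k}a_j$ and $y_k=\sum_{j<k}u_j$ for $0\le k\le N$. Then $u_k=y_{k+1}-y_k$ and $x_k=y_k-ts_k$.

*Necessity.* Take $t=1$. Cut $\{0,\dots,N\}$ into intervals and choose an index $j$ in each, with $j=0$ in the first. Setting $y_k=s_j$ throughout each interval gives a vertex. On these vertices, $x_k$ takes all the values $s_j-s_k$ (for $k\ge1$), and $u_k$ takes all the values $s_j-s_i$ with $i\le k<j$.

By Lemma 4 and Proposition 4, none of these coordinates may take both signs. The coordinates $u_0,x_1,\dots,x_N$ show that each $s_k$ is the largest or the smallest term of the sequence, so the sequence takes only two values. The coordinate $u_k$ then shows that $(s_0,\dots,s_k)$ or $(s_{k+1},\dots,s_N)$ is constant. Hence the sequence jumps once, or jumps and immediately returns. This is the stated form of $a$.

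*Sufficiency.* Let $a=e_k$ or $a=e_k-e_{k+1}$, so that every $s_j$ is $0$ or $1$. Consider the graph with nodes $y_0,\dots,y_N$ and one further node of potential $t$, where $y_0$ has potential $0$. Its edges are:

- the path $y_0,\dots,y_N$;
- for each $j\ge1$, an edge from $y_j$ to $y_0$ if $s_j=0$, and to the further node if $s_j=1$;
- an edge $\tau$ from $y_0$ to the further node.

The forms $u_j$, $x_j$ and $\tau$ are the potential differences along these edges, so $\mathcal M_{\Gamma a}$ is the cycle matroid of the graph. Eliminating $y_1,\dots,y_k$ and then $y_N,\dots,y_{k+2}$ by series and parallel reductions leaves a triangle. So the graph is a series-parallel network, and Lemma 3 applies.

For instance, let $N\ge2$ and let all demands rise uniformly. Then some $C^\infty$ costs make $V$ fail to be $C^4$ along this single direction. For all admissible analytic costs, $V$ is $C^{6,2/3}$ along it by Theorem 5.

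## References

1. An, D.T.V., Toan, N.T.: Differential stability of convex discrete optimal control problems. Acta Math. Vietnam. **43**, 201–217 (2018); arXiv:1707.03113
2. An, D.T.V., Yen, N.D.: Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. **94**, 108–128 (2015)
3. Belegradek, I., Jiang, Z.: Smoothness of Minkowski sum and generic rotations. arXiv:1607.02753
4. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
5. Boman, J.: The sum of two plane convex $C^\infty$ sets is not always $C^5$. Math. Scand. **66**, 216–224 (1990)
6. Boman, J.: Smoothness of sums of convex sets with real analytic boundaries. Math. Scand. **66**, 225–230 (1990)
7. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
8. Brylawski, T.H.: A combinatorial model for series-parallel networks. Trans. Amer. Math. Soc. **154**, 1–22 (1971)
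9. Chen, X., Wang, C., Yu, D.: A combinatorial characterization of immunity to the strong Braess paradox. arXiv:2611.20640
10. Crapo, H.H.: A higher invariant for matroids. J. Combin. Theory **2**, 406–417 (1967)
11. Deride, J., Hermosilla, C., Solla, M.: Subgradient evolution of value functions in discrete-time optimal control. arXiv:2402.00289
12. Duffin, R.J.: Topology of series-parallel networks. J. Math. Anal. Appl. **10**, 303–318 (1965)
13. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**, 203–210 (1963)
14. Granot, F., Veinott, A.F.: Substitutes, complements and ripples in network flows. Math. Oper. Res. **10**, 471–497 (1985)
15. Kiselman, C.O.: How smooth is the shadow of a smooth convex body? J. London Math. Soc. (2) **33**, 101–109 (1986)
16. Kiselman, C.O.: Smoothness of vector sums of plane convex sets. Math. Scand. **60**, 239–252 (1987)
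17. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
18. Todd, M.J.: A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. **38**, 1006–1018 (1990)
19. Yen, N.D., An, D.T.V., Huong, V.T., Luan, N.N.: On differential stability of a class of convex optimization problems. arXiv:2412.11996
20. Zaslavsky, T.: Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. Mem. Amer. Math. Soc. **1**, no. 154 (1975)
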